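# The Price of Stationary Preferences Under Personalized Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can earn high ratings by learning what a user likes, or by leading the user to like what it recommends. Dean and Morgenstern (2022) studied a model in which both are possible. They gave one algorithm for maximizing affinity and another for keeping preferences stationary. If the initial preference is known and can itself be recommended, the two goals do not conflict.

We show that they conflict sharply when the preference must be learned from noisy ratings. In dimension $d$ with a fixed step size, the optimal affinity regret is $\Theta(\log d)$. Yet every policy with regret $o(d^2)$, over any catalog, leaves a typical user nearly orthogonal to their initial preference in the long run. Regret of order $d^2$ suffices to avoid this.

We determine the trade-off between these extremes up to constant factors, for every catalog size and for both step size rules of the model. With a fixed step size and regret budget $\log^2 d\le R\le d^2$, the best long-run alignment with the initial preference is $\Theta((R/d^2)^{1/4})$. With decreasing step sizes and $d\log d\le R\le d^2$, it is $\Theta((R/d^2)^{1/2})$.

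## 1 Introduction

Platforms learn about new users by showing them content and recording their reactions. The content also changes the users. By the time a platform predicts someone's tastes well, those tastes may be largely of its own making.

Dean and Morgenstern (2022) made this concern precise using *biased assimilation*, under which a preference vector is attracted to liked items and repelled by disliked ones. They showed that repeating any liked item gives constant regret for user affinity. They then proposed stationarity of preferences as a second objective, and achieved logarithmic regret for it when the initial preference is known. They observed that the dynamics favor policies that change the user and learn little.

Their analysis shows that some policies with high affinity manipulate the user. It leaves open whether a better algorithm could do well on both objectives. Such an algorithm might, for example, secure high ratings first and then slowly return the user to where they began. In this work we determine how far any such improvement can go.

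### 1.1 Our Contributions

We consider a uniformly random user in dimension $d$, observed through ratings with Gaussian noise.

- **We find the optimal affinity regret.** It is $\Theta(\log d)$ for a fixed step size and $\Theta(d^{1/(2\eta)})$ for step sizes $\eta/(t+s)$. Two items suffice to attain it.
- **Low regret forces manipulation.** Any policy whose affinity regret over $T$ rounds is $o(\min\{d^2,T\})$ has stationarity regret $(1-o(1))T$. This holds even if every unit vector is available as an item.
- **We characterize the trade-off up to constant factors.** Theorem 3 gives the best alignment with the initial preference in terms of the regret budget, the dimension and the number of items.
- **The threshold $d^2$ is tight.** Affinity regret $O(d^2/\varepsilon)$ suffices for long-run alignment $1-\varepsilon$.

## 2 Related Work

### 2.1 Preference Dynamics

The update rule comes from work on polarization by Hązła et al. (2019) and Gaitonde et al. (2021). Its personalized form and both objectives are due to Dean and Morgenstern (2022). Their lower bound for stationarity concerns policies that repeat one item, and their identifiability result is local and noiseless. Agarwal and Brown (2022) study regret with adaptive preferences in a different, menu-based model.

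### 2.2 Learning and Manipulation

Krueger et al. (2020) and Carroll et al. (2022) examine the incentives of learning systems to shift their users. De Pasquale et al. (2026) survey control-theoretic approaches and simulate a trade-off between engagement and polarization for scalar opinions. We know of no earlier bound on the joint performance of arbitrary policies for the two objectives studied here.

### 2.3 Lower Bounds for Adaptive Experiments

With static preferences, our setting is a linear bandit on the sphere, where the scale $d^2$ is familiar (Rusmevichientong and Tsitsiklis, 2010; Deshpande and Montanari, 2013). Static lower bounds do not carry over, because recommendations can amplify coordinates of the preference before measuring them. With a fixed step size, our algorithm uses $O(d)$ ratings to find a direction with correlation of order $d^{-1/4}$ with the initial preference. In the static problem, that many ratings give order $d^{-1/2}$.

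We use several known ideas. Rotation invariance and change of measure are standard in query lower bounds; see Simchowitz et al. (2018) for PCA. Our volume argument resembles the determinant potential of Abbasi-Yadkori et al. (2011). Our integration by parts follows the proof of the van Trees inequality (Gill and Levit, 1995). Ziemann and Sandberg (2022) use low regret to limit Fisher information in linear control. The main new step is to confine the amplification to a low-dimensional subspace, with a bound independent of the horizon.

## 3 Setting

A user has an initial preference $p_0\in\mathcal S^{d-1}$. At time $t$ the recommender selects $q_t$ from a catalog $Q\subseteq\mathcal S^{d-1}$. Preferences evolve as

$$p_t=\frac{\Phi_tp_0}{\|\Phi_tp_0\|},\qquad \Phi_0=I,\qquad \Phi_{t+1}=(I+\eta_tq_tq_t^\top)\Phi_t .$$

The step size is either *fixed*, $\eta_t=\eta>0$, or *decreasing*, $\eta_t=\eta/(t+s)$ with $\eta,s\ge1$.

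The affinity is $r_t=p_t^\top q_t$. The recommender observes the rating $y_t=r_t+w_t$, where the $w_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. A policy chooses $q_t$ as a function of the history $H_t$, which consists of a random seed and $y_0,\dots,y_{t-1}$. It may know the horizon and every parameter except $p_0$.

The affinity regret, the stationarity regret and the *retention* are

$$R^{\mathsf a}(T)=\sum_{t<T}(1-r_t),\qquad R^{\mathsf s}(T)=\sum_{t<T}(1-p_t^\top p_0),\qquad \rho(T)=1-\frac{R^{\mathsf s}(T)}{T}.$$

Retention is the user's average alignment with their initial preference.

Unless stated otherwise, $p_0$ is uniform on the sphere, and we write $p_0=x/\|x\|$ with $x\sim\mathcal N(0,I_d)$. The letters $c$ and $C$ denote positive constants that depend only on $\eta,s,\sigma$ and may change between occurrences. We assume that $d$ exceeds such a constant.

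All singular values of $\Phi_t$ are at least one, and their product is $\Gamma_t=\prod_{j<t}(1+\eta_j)$. For decreasing steps, $c(t+1)^\eta\le\Gamma_t\le C(t+1)^\eta$. Hence for both rules,

$$\sum_{t\ge n}\frac{\Gamma_n^2}{\Gamma_t^2}\le C(n+1). \tag{1}$$

Since $\|p_t-q_t\|^2=2(1-r_t)$, we also have

$$\frac1T\sum_{t<T}\|p_t-q_t\|\le\sqrt{2R^{\mathsf a}(T)/T}. \tag{2}$$

Supporting lemmas are proved in Appendix A.

## 4 Rating Maximization for an Unknown User

We begin with affinity alone. Define

$$R_{\min}=\begin{cases}\log d&\text{for fixed steps},\\ d^{1/(2\eta)}&\text{for decreasing steps}.\end{cases}$$

Up to constants, this is the time needed to amplify one coordinate by a factor of $\sqrt d$.

### 4.1 The Cost of Raising Affinity

**Proposition 1.** *For every catalog and policy, with probability at least $0.9$, $R^{\mathsf a}(T)\ge cR_{\min}$ for all $T\ge R_{\min}$.*

*Proof.* Let $U_t=\operatorname{span}(q_0,\dots,q_{t-1})$. For $j\le t$, the matrix $\Phi_j$ preserves $U_t$ and is the identity on $U_t^\perp$. Applying an orthogonal map of $U_t^\perp$ to $p_0$ therefore leaves the likelihood of $H_t$ unchanged. The conditional law of $p_0$ given $H_t$ is invariant under these maps.

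Let $\xi_t$ be the coordinate of $p_0$ along a unit vector spanning $U_{t+1}\cap U_t^\perp$, or zero if there is none. By invariance, $\mathbb E\xi_t^2\le1/(d-t)$.

Let $Z_t$ be the squared norm of the projection of $\Phi_tp_0$ onto $U_{t+1}$. Then

$$r_t^2\le Z_t,\qquad Z_0=\xi_0^2,\qquad Z_{t+1}\le(1+\eta_t)^2Z_t+\xi_{t+1}^2 .$$

For $t\le d/2$, this recursion and (1) give

$$\mathbb E r_t^2\le\frac2d\sum_{j\le t}\frac{\Gamma_t^2}{\Gamma_j^2}\le\frac{C\Gamma_t^2}{d}.$$

Set $T_0=\lceil cR_{\min}\rceil$, with $c\le1/2$ small enough that the right side is at most $1/40$ for $t<T_0$. The average of $r_0,\dots,r_{T_0-1}$ has second moment at most $1/40$, so it exceeds $1/2$ with probability at most $0.1$. Otherwise $R^{\mathsf a}(T_0)\ge T_0/2$, and regret is nondecreasing. ∎

### 4.2 Amplifying Before Committing

The following algorithm learns the signs of $k+1$ coordinates of the user. Write $e_0,\dots,e_{d-1}$ for the coordinate vectors. Let $n_0\le CR_{\min}$ be the first time at which $\Gamma_t\ge\sqrt d$.

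> **Algorithm 1** (parameters $k$ and $M$, and an integer constant $C_0$)
>
> 1. Recommend $e_0$ for $n_1=n_0+C_0$ rounds. Let $\chi_0$ be the sign of the sum of the last $C_0$ ratings.
> 2. Cycle through $e_1,\dots,e_k$ a total of $2M$ times. Let $\chi_i$ be the sign of the sum of the last $M$ ratings of $e_i$.
> 3. From time $n=n_1+2kM$ onward, recommend $q=h/\|h\|$, where $h=\chi_0e_0+k^{-1/2}\sum_{i=1}^k\chi_ie_i$.
>
> When $k=0$, skip step 2 and use $h=\chi_0e_0$.

The algorithm needs two items when $k=0$, and $2^{k+1}+k+1\le6^k$ items otherwise. For $k\ge1$, define

$$A_t=(\Gamma_t/\Gamma_{n_1})^{1/k},\qquad A=A_{n_1+kM}.$$

Thus $A$ measures the amplification of each probed coordinate halfway through step 2.

**Proposition 2.** *There are constants $C_0,C_1$ with the following property. Suppose that $k=0$, or that $1\le k<d$ and*

$$M\ge C_1(k+d/A^2). \tag{3}$$

*Then with probability at least $0.9$, Algorithm 1 satisfies $q^\top p_0\ge c\sqrt{(k+1)/d}$ and $R^{\mathsf a}(T)\le Cn$ for all $T$.*

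Taking $k=0$ matches Proposition 1. For comparison, Dean and Morgenstern (2022, Proposition 4) bound the expected regret of explore-then-commit in terms of a margin. A random user has margin $O(d^{-1/2})$, which makes that bound of order at least $d^2+d\log T$.

*Proof.* Let $a=1/200$. With probability at least $0.96$,

$$|x_0|\ge a,\qquad \sum_{i=1}^k|x_i|\ge ak,\qquad x_0^2\le\frac1a,\qquad \sum_{i=1}^kx_i^2\le\frac ka,\qquad \|x\|^2\le\frac da .$$

Indeed, the second condition fails only if at least half of its terms are below $2a$, which has probability at most $4a$ by Markov's inequality. Each other condition fails with probability at most $a$. Fix such an $x$.

*Step 1.* For $n_0\le t<n_1$, the affinity has the sign of $x_0$ and magnitude at least $(1+a^{-3})^{-1/2}$. Choose $C_0$ so that $\chi_0=\operatorname{sgn}x_0$ with probability at least $0.98$. We then have $\sqrt d\le\Gamma_{n_1}\le C\sqrt d$.

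*Step 2.* For $n_1\le t\le n$, the matrix $\Phi_t$ is diagonal. By Lemma 7(b), its entries in positions $1,\dots,k$ are within a factor $1+\eta_0$ of their geometric mean $A_t$. Therefore

$$\|\Phi_tx\|^2\le C(d+kA_t^2). \tag{4}$$

Each affinity used to compute $\chi_i$ has the sign of $x_i$ and magnitude at least $c|x_i|/\sqrt{k+d/A^2}$. By (3) and the Gaussian tail bound, $\chi_i$ is wrong with probability at most $\exp(-cC_1x_i^2)$.

The sum of $|x_i|$ over the wrong signs thus has expectation at most $Ck/\sqrt{C_1}$. Choose $C_1$ so that this sum is at most $ak/(4(1+\eta_0)^2)$ with probability at least $0.98$. In that case,

$$\sum_{i=1}^k\chi_ix_i\ge\frac{ak}2,\qquad \sum_{i=1}^k\chi_i(\Phi_nx)_i\ge\frac{akA_n}{2(1+\eta_0)}.$$

*Step 3.* We obtain $h^\top x\ge c(1+\sqrt k)$ and $h^\top\Phi_nx\ge c(\sqrt d+\sqrt kA_n)$. When $k=0$, omit the terms involving $k$ here and in (4). The first inequality gives the claim about $q^\top p_0$. The second, together with (4), gives $q^\top p_n\ge c$. Lemma 7(c) then bounds the regret. ∎

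## 5 Stationary Preferences Under a Regret Budget

We now ask how much retention a given amount of affinity regret can buy. Define

$$\kappa(R)=\begin{cases}\min\left\{\dfrac{R}{\log d},\ \sqrt R\right\}&\text{for fixed steps},\\[3mm] \dfrac Rd+\dfrac{\log d}{\log\left(2+\frac{d\log d}{R}\right)}&\text{for decreasing steps}.\end{cases}$$

This can be read as the number of coordinates of $p_0$ that can be learned within regret $R$. It is at least $1/2$ when $R\ge R_{\min}$.

**Theorem 3.** *Let $R_{\min}\le R\le d^2$, let $2\le N\le\infty$, and set $K=\min\{\kappa(R),\log N\}$.*

*(a) For every catalog of at most $N$ items, every policy, every horizon $T$ and every $\delta>0$,*

$$\mathbb P\left[R^{\mathsf a}(T)\le R\ \text{ and }\ \frac1T\sum_{t<T}|p_t^\top p_0|>C\sqrt{\frac{K}{\delta d}}+\sqrt{\frac{2R}{T}}\right]\le\delta .$$

*(b) If $R\ge CR_{\min}$, there are a catalog of at most $N$ items and a policy such that, with probability at least $0.9$, for all $T$,*

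$$R^{\mathsf a}(T)\le R\qquad\text{and}\qquad\rho(T)\ge c\sqrt{\frac Kd}-3\sqrt{\frac RT}.$$

The best long-run retention is therefore of order $\sqrt{K/d}$. The case $N=\infty$ allows the whole sphere. In that case, running the algorithm in a uniformly random basis gives (b) for every fixed $p_0$. The main regimes for $N=\infty$ are as follows.

| Step size | Affinity regret $R$ | Best retention, up to constants |
|---|---|---|
| fixed | $C\log d\le R\le\log^2d$ | $\sqrt{R/(d\log d)}$ |
| fixed | $\log^2d\le R\le d^2$ | $(R/d^2)^{1/4}$ |
| decreasing | $Cd^{1/(2\eta)}\le R\le d^{0.99}$ | $d^{-1/2}$ |
| decreasing | $d\log d\le R\le d^2$ | $(R/d^2)^{1/2}$ |

Two independent random users have alignment of order $d^{-1/2}$ in absolute value. So under any policy within a constant factor of the optimal affinity regret, users end up about as aligned with their initial selves as with a stranger.

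**Corollary 4.** *Let $d\to\infty$, with arbitrary catalogs, policies and horizons. If $\mathbb E R^{\mathsf a}(T)=o(\min\{d^2,T\})$, then $R^{\mathsf s}(T)/T\to1$ in probability.*

### 5.1 What Low-Regret Ratings Reveal

Moving a user is cheap. With a fixed step size, an item at a small angle $\theta$ from the user costs order $\theta^2$ in regret and moves the user by order $\theta$. The obstacle to restoring $p_0$ is that the recommender cannot find out what it was.

**Proposition 5.** *Let $R_{\min}\le R\le d^2$. For every policy, every horizon $T$, and every estimate $u=u(H_T)$ with $\|u\|\le1$,*

$$\mathbb E\left[(u^\top p_0)^2\,\mathbf 1\{R^{\mathsf a}(T)\le R\}\right]\le\frac{C\kappa(R)}{d}.$$

The proof rests on two observations. First, the determinant of $\Phi_t$ does not depend on the policy, so only a few directions can be strongly amplified. Second, informative ratings increase $\|\Phi_tp_0\|$, and normalization then suppresses all the other directions.

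*Proof.* Let $m=\lceil2R\rceil$. We will choose a threshold $\Lambda>1$ and a time $n$ with $\Gamma_n\ge2\Lambda\Gamma_m$. Lemma 8 supplies nested subspaces $W_t$, each determined by $H_t$, of dimension at most

$$D=\frac{\log\Gamma_n}{\log\Lambda}.$$

Let $P_t$ be the orthogonal projection onto $W_t$. Set $b_t=\Phi_tP_tx$ and $\hat p_t=b_t/\|b_t\|$, with $\hat p_t=0$ if $b_t=0$. The lemma guarantees that

$$\|\Phi_tv\|\le\Lambda\|v\|\qquad\text{if }t\le n\text{ and }v\perp W_t, \tag{5}$$

$$\|p_t-\hat p_t\|\le3\Gamma_m^2/\Gamma_t\qquad\text{if }t\ge n\text{ and }R^{\mathsf a}(t)\le R. \tag{6}$$

Define the decreasing events

$$G_t=\left\{R^{\mathsf a}(t)\le R,\quad \tfrac12\sqrt d\le\|x\|\le2\sqrt d\right\}.$$

By Chebyshev's inequality, the condition on $\|x\|$ fails with probability at most $C/d$. It suffices to prove $J\le C\kappa(R)$, where

$$J=d\;\mathbb E\left[(u^\top p_0)^2\mathbf 1_{G_T}\right].$$

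A *rating model* $\nu$ is a sequence of bounded functions $\nu_t(x,H_t)$. Let $\mathbb P_\nu$ be the law of $(x,H_T)$ when the policy receives $y_t=\nu_t+w_t$. The quantities $r_t$, $p_t$ and $G_t$ are functions of $(x,H_t)$, so they are defined under every model.

Given $\nu$, define the *hybrid* model $\mu$ by $\mu_t=r_t$ on $G_t$ and $\mu_t=\nu_t$ elsewhere. On $G_T$, the density of $\mathbb P_\mu$ equals that of the true law, so $J$ may be computed under $\mathbb P_\mu$. By the chain rule,

$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu)=\frac1{2\sigma^2}\,\mathbb E_\mu\sum_{t<T}(\mu_t-\nu_t)^2. \tag{7}$$

We make two choices of $\nu$.

*First bound, for both step size rules.* Let $1<\Lambda\le d$. Choose $n$ so that

$$\Gamma_n\ge2d\,\Gamma_m,\qquad \sum_{t\ge n}\frac{\Gamma_m^4}{\Gamma_t^2}\le\frac1{d^2},\qquad \log\Gamma_n\le C(\log\Gamma_m+\log d).$$

For fixed steps, $n=\lceil C(m+\log d)\rceil$ works. For decreasing steps, $n=\lceil d^C\rceil$ works because $m\le2d^2$.

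Let $L_t=\frac12\sqrt d\max\{1,\Gamma_t/\Gamma_m\}$, and set

$$\nu_t=\frac{q_t^\top\Phi_tx}{\max\{\|\Phi_tx\|,L_t\}}\quad(t<n),\qquad\qquad \nu_t=q_t^\top\hat p_t\quad(t\ge n).$$

By Lemma 7(a), $\|\Phi_tx\|\ge L_t$ on $G_t$. Hence $\mu_t=\nu_t$ for $t<n$. By (6) and (7), $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu)\le C/d^2$. Pinsker's inequality bounds the total variation distance by $C/d$. Since $\|x\|^2\ge d/4$ on $G_T$,

$$J\le4\,\mathbb E_\nu(u^\top x)^2+C.$$

The map $v\mapsto v/\max\{\|v\|,L\}$ projects $v/L$ onto the unit ball, so it is $1/L$-Lipschitz. By (5), for $t<n$ the function $\nu_t$ is Lipschitz along $W_t^\perp$ with constant $\beta_t=\Lambda/L_t$. For $t\ge n$ it is constant along $W_t^\perp$, so we take $\beta_t=0$. By (1), $\sum_t\beta_t^2\le C\Lambda^2R/d$. Lemma 9(a) now gives

$$J\le C\left(1+\frac{\log\Gamma_m+\log d}{\log\Lambda}+\frac{\Lambda^2R}{d}\right). \tag{8}$$

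For fixed steps, $\Lambda=d^{1/4}$ gives $J\le CR/\log d$.

For decreasing steps, $\log\Gamma_m\le C\log d$. Put $z=d\log d/R$ and $\Lambda=(2+z)^{1/4}$. If $z\le1$, the last term of (8) is at most $2R/d$. If $z>1$, it equals $(\log d)\sqrt{2+z}/z$, which is at most $C\log d/\log(2+z)$. Thus $J\le C\kappa(R)$, which finishes the decreasing case.

*Second bound, for fixed steps.* It remains to show $J\le C\sqrt R$. Take

$$\Lambda=(1+\eta)^{\sqrt m},\qquad n=2m+\left\lceil\frac{\log2}{\log(1+\eta)}\right\rceil,\qquad B=2\Lambda\sqrt{dn}.$$

Then $\Gamma_n\ge2\Lambda\Gamma_m$ and $D\le C\sqrt m$. Let $\nu_t=0$ if $t<n$ and $\|b_t\|<B$, and let $\nu_t=q_t^\top\hat p_t$ otherwise. This model depends on $x$ only through $P_tx$.

We bound $\sum_t(\mu_t-\nu_t)^2$ on every sample path. Only rounds in which $G_t$ holds contribute, and they are of three kinds.

1. *Rounds $t\ge n$.* By (6) and $n\ge2m$, these contribute at most $C$ in total.

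2. *Rounds $t<n$ with $\|b_t\|\ge B$.* By (5), $\|\Phi_tx-b_t\|\le2\Lambda\sqrt d$. Hence
$$\|p_t-\hat p_t\|\le\frac{2\|\Phi_tx-b_t\|}{\|b_t\|}\le\frac2{\sqrt n}.$$
These contribute at most $4$ in total.

3. *Rounds $t<n$ with $\|b_t\|<B$.* Each contributes $r_t^2$. In such a round $\|\Phi_tx\|\le2B$, so $\|\Phi_tp_0\|\le8\Lambda\sqrt n$. Applying Lemma 7(a) at the last such round $t^*$ gives
$$\sum_{t\le t^*}r_t^2\le1+\frac{\log(8\Lambda\sqrt n)}{\log(1+\eta)}\le C\sqrt m .$$

Lemma 9(b) yields $J\le4\,\mathbb E_\mu(u^\top x)^2\le C\sqrt m\le C\sqrt R$. ∎

*Proof of Theorem 3(a).* For a unit vector $q$, we have $\mathbb E e^{(q^\top x)^2/4}=\sqrt2$. For finite $N$, Jensen's inequality and the independence of $\|x\|$ and $p_0$ give

$$d\;\mathbb E\max_{q\in Q}(q^\top p_0)^2=\mathbb E\max_{q\in Q}(q^\top x)^2\le4\log(\sqrt2N).$$

Combine this with Proposition 5, applied to $u=q_t$ for each $t<T$. We obtain

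$$\mathbb E\left[\frac1T\sum_{t<T}(q_t^\top p_0)^2\;\mathbf 1\{R^{\mathsf a}(T)\le R\}\right]\le\frac{CK}{d}. \tag{9}$$

By (2) and Cauchy–Schwarz,

$$\frac1T\sum_{t<T}|p_t^\top p_0|\le\left(\frac1T\sum_{t<T}(q_t^\top p_0)^2\right)^{1/2}+\sqrt{\frac{2R^{\mathsf a}(T)}{T}}. \tag{10}$$

Markov's inequality completes the proof. ∎

*Proof of Corollary 4.* Choose $R\ge R_{\min}$ with $R=o(d^2)$ and $\mathbb ER^{\mathsf a}(T)=o(R)$. Then $\kappa(R)=o(d)$, and $R^{\mathsf a}(T)\le R$ with probability tending to one. By (9) and the hypothesis, both terms on the right of (10) tend to zero in probability. ∎

### 5.2 Attaining the Trade-off

Algorithm 1 matches the bound of Theorem 3(a) when $k$ is proportional to $K$.

*Proof of Theorem 3(b).* Since $R\ge CR_{\min}$, there is a constant $c_0$ such that $n\le n_1+2c_0R$ implies both $n\le R/2$ and a regret bound of at most $R$ in Proposition 2.

Set $k=\lfloor\alpha K\rfloor$ for a small constant $\alpha<1/5$. The constants below do not depend on $\alpha$. The algorithm uses at most $\max\{2,6^k\}\le N$ items. If $k=0$, Proposition 2 applies directly.

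Suppose $k\ge1$, and set $M=\lfloor c_0R/k\rfloor$. For decreasing steps we must have $R\ge d^{3/4}$, since otherwise $\kappa(R)\le5$. For both rules, then, $k\le C\alpha\sqrt R$. For small $\alpha$ this gives

$$k<d,\qquad kM\ge cR,\qquad M\ge2C_1k .$$

To verify (3), it remains to show $MA^2\ge2C_1d$. In each case below, this holds for small enough $\alpha$.

- *Fixed steps.* Here $M\ge(c/\alpha)\log d$, so $A^2=(1+\eta)^{2M}\ge d$.

- *Decreasing steps with $\kappa(R)\le2R/d$.* Here $M\ge cd/\alpha$ and $A\ge1$.

- *Decreasing steps with $\kappa(R)>2R/d$.* With $z=d\log d/R$, we have
$$k\le\frac{2\alpha\log d}{\log(2+z)}\le3\alpha\log d.$$
Since $n_1\le C\sqrt d$ and $kM\ge cd^{3/4}$, we have $\Gamma_{n_1+kM}/\Gamma_{n_1}\ge d^{1/5}$. Therefore $A^2\ge(2+z)^{1/(5\alpha)}\ge z$, and $MA^2\ge cRz/k\ge cd/\alpha$.

Fix such an $\alpha$. As $k+1\ge\alpha K$, Proposition 2 gives regret at most $R$ and $q^\top p_0\ge c\sqrt{K/d}$. Finally, by (2),

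$$\rho(T)\ge q^\top p_0-2\min\{1,n/T\}-\sqrt{2R/T}\ge c\sqrt{K/d}-3\sqrt{R/T}.\qquad∎$$

### 5.3 Nearly Stationary Preferences

At $R=d^2$, Theorem 3 gives constant retention. A larger multiple of $d^2$ brings retention arbitrarily close to one, so the threshold in Corollary 4 is tight.

**Proposition 6.** *For every $\varepsilon\in(0,1)$ there are a finite catalog and a policy with the following property. For every $p_0$, with probability at least $0.9$,*

$$\sup_TR^{\mathsf a}(T)\le Cd^2/\varepsilon\qquad\text{and}\qquad\lim_{T\to\infty}\rho(T)\ge1-\varepsilon .$$

*Proof.* Cycle through all $d$ coordinate vectors $2M$ times. Let $\bar y\in\mathbb R^d$ contain their average ratings over the last $M$ cycles, and let $\bar r=\mathbb E\bar y$. Then $\mathbb E\|\bar y-\bar r\|^2=\sigma^2d/M$.

For fixed steps, each full cycle restores $p_0$. Hence $\|\bar r\|\le1$ and

$$(p_0)_i=\bar r_i\prod_{j<i}\left(1+(2\eta+\eta^2)\bar r_j^2\right)^{1/2}.$$

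On the unit ball, each product is at most $C$ and is a $C$-Lipschitz function of $\bar r$. The whole map is therefore $C$-Lipschitz there. Estimate $p_0$ by applying it to the projection of $\bar y$ onto the ball.

For decreasing steps, apply Lemma 7(b) from time $Md$. During the last $M$ cycles, each coordinate of $p_t$ stays within a factor $1+\eta/(Md)$ of its value at time $Md$. Thus $\|\bar r-p_{Md}\|\le\eta/(Md)$. The same lemma shows that $\Phi_{Md}$ has condition number at most $1+\eta_0$. Estimate the direction of $p_0$ by $\Phi_{Md}^{-1}\bar y$.

In both cases, the normalized estimate has squared error at most $Cd/M$ with probability at least $0.9$. Take $M=\lceil Cd/\varepsilon\rceil$, and round the estimate to a point $q$ of a sufficiently fine net, so that

$$\|q-p_0\|\le\frac{\sqrt\varepsilon}{2(1+\eta_0)}.$$

Recommend $q$ from then on. By Lemma 7(b), $p_0^\top p_{2Md}\ge1/(1+\eta_0)$, so $q^\top p_{2Md}\ge c$. Lemma 7(c) gives regret at most $CMd$ and $p_t\to q$. Hence $\rho(T)\to q^\top p_0\ge1-\varepsilon$. ∎

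## 6 Conclusion and Discussion

For an unknown user, no algorithm combines near-optimal affinity with stationary preferences. With a fixed step size, making the user like the recommendations costs order $\log d$, while doing so and preserving their tastes costs order $d^2$. Neither a richer catalog nor a longer horizon closes this gap. In this model, selecting policies for minimal affinity regret is enough to select manipulative ones.

Our bounds treat the step size parameters and the noise level as constants. Tracking them would connect the results to the static linear bandit as $\eta\to0$. Our lower bounds hold for all catalogs, while the matching algorithms use designed catalogs and succeed with constant probability. The optimal trade-off for a given catalog remains open. Finally, platforms often know something about new users in advance, and it would be useful to learn what replaces $d$ under a nonuniform prior.

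## A Lemmas

### A.1 Lemmas About the Dynamics

**Lemma 7.**

*(a) We have $\|\Phi_tp_0\|\ge\prod_{j<t}(1+\eta_j)^{r_j^2}$. If $R^{\mathsf a}(t)\le R$ and $m=\lceil2R\rceil$, then $\|\Phi_tp_0\|\ge\max\{1,\Gamma_t/\Gamma_m\}$.*

*(b) Suppose the policy cycles through distinct coordinate vectors from time $t_0$. At any time during the cycling, the factors by which these coordinates have been multiplied since $t_0$ are within a factor $1+\eta_{t_0}$ of each other.*

*(c) If $q_t=q$ for all $t\ge n\ge1$ and $q^\top p_n\ge c$, then $p_t\to q$ and $\sup_TR^{\mathsf a}(T)\le Cn$.*

*Proof.* (a) By the weighted AM–GM inequality,

$$\frac{\|\Phi_{j+1}p_0\|^2}{\|\Phi_jp_0\|^2}=(1-r_j^2)+r_j^2(1+\eta_j)^2\ge(1+\eta_j)^{2r_j^2}.$$

This proves the first claim. If $R^{\mathsf a}(t)\le R$, the numbers $1-r_j^2$ for $j<t$ lie in $[0,1]$ and sum to at most $m$. The step sizes are nonincreasing, so

$$\sum_{j<t}(1-r_j^2)\log(1+\eta_j)\le\log\Gamma_m,$$

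and the second claim follows.

(b) Let $\ell_i$ be the sum of $\log(1+\eta_t)$ over the rounds given so far to the $i$th of the $k$ vectors. Monotonicity of the step sizes gives $\ell_1\ge\dots\ge\ell_k$. Every round of the first vector, apart from its first, directly follows a round of the $k$th. Hence $\ell_1-\log(1+\eta_{t_0})\le\ell_k$.

(c) This is the argument of Dean and Morgenstern (2022, Propositions 1 and 3). For $t\ge n$, the angle $\theta_t$ between $p_t$ and $q$ is acute and satisfies $\tan\theta_t=(\Gamma_n/\Gamma_t)\tan\theta_n$. Now use $1-r_t\le\tan^2\theta_t$ and (1). The first $n$ rounds cost at most $2n$. ∎

**Lemma 8.** *Let $\Lambda>1$ and $m=\lceil2R\rceil$, and suppose $\Gamma_n\ge2\Lambda\Gamma_m$. There are nested subspaces $W_t$, each determined by $q_0,\dots,q_{t-1}$, that have dimension at most $\log\Gamma_n/\log\Lambda$ and satisfy (5) and (6).*

*Proof.* For a subspace $E$, let $\operatorname{vol}(\Phi,E)$ be the product of the singular values of $\Phi$ restricted to $E$. This is the factor by which $\Phi$ multiplies volume in $E$. It equals one when $E=\{0\}$. We always have

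$$1\le\operatorname{vol}(\Phi_{t+1},E)\le(1+\eta_t)\operatorname{vol}(\Phi_t,E),$$

because no update shrinks any vector, and $I+\eta_tq_tq_t^\top$ has only one singular value above one.

Set $W_0=\{0\}$. For $t<n$, construct $W_{t+1}$ starting from $W=W_t$. While the restriction of $\Phi_{t+1}$ to $W^\perp$ has a singular value above $\Lambda$, add a corresponding right singular vector to $W$. Each addition removes that singular value and keeps the others, so it divides $\operatorname{vol}(\Phi_{t+1},W^\perp)$ by more than $\Lambda$.

The construction ensures (5). By induction, for $t\le n$,

$$1\le\operatorname{vol}(\Phi_t,W_t^\perp)\le\Gamma_t\,\Lambda^{-\dim W_t}.$$

This proves the dimension bound. For $t>n$, set $W_t=W_n$.

To prove (6), let $t\ge n$ and $R^{\mathsf a}(t)\le R$. Write $a=\Phi_tx$ and $b=\Phi_tP_tx$. Lemma 7(a) gives $\|a\|\ge\|x\|\Gamma_t/\Gamma_m$. By (5) at time $n$,

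$$\|a-b\|\le\frac{\Gamma_t}{\Gamma_n}\Lambda\|x\|\le\frac{\|a\|}2 .$$

Hence $\|b\|\ge\|a\|/2$, and the angle $\theta$ between $a$ and $b$ is acute.

All singular values of $\Phi_t$ are at least one, so it multiplies areas by at most its determinant $\Gamma_t$. Applying this to the parallelogram spanned by $x$ and $P_tx$ gives

$$\|a\|\|b\|\sin\theta\le\Gamma_t\|x\|^2 .$$

Thus $\sin\theta\le2\Gamma_m^2/\Gamma_t$. Finally, $\|p_t-\hat p_t\|\le\sqrt2\sin\theta$ because $\theta$ is acute. ∎

### A.2 A Technical Lemma

Rating models and their laws are defined in the proof of Proposition 5.

**Lemma 9.** *Let $x\sim\mathcal N(0,I_d)$. Let $W_0\subseteq\dots\subseteq W_{T-1}$ be subspaces of dimension at most $D$, with $W_t$ determined by $H_t$. Let $u=u(H_T)$ satisfy $\|u\|\le1$.*

*(a) Suppose $|\nu_t(x+v,H_t)-\nu_t(x,H_t)|\le\beta_t\|v\|$ for all $x$, all $H_t$ and all $v\perp W_t$, where the $\beta_t$ are deterministic. Then*

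$$\mathbb E_\nu(u^\top x)^2\le2(D+1)+\sigma^{-2}\sum_{t<T}\beta_t^2 .$$

*(b) Suppose $\nu_t$ depends on $x$ only through its projection onto $W_t$. Then for every rating model $\mu$,*

$$\mathbb E_\mu(u^\top x)^2\le2(D+1)+2\sigma^{-2}\,\mathbb E_\mu\sum_{t<T}(\mu_t-\nu_t)^2 .$$

*Proof.* Choose a subspace $W_T$, determined by $H_T$, that contains $W_{T-1}$ and $u$ and has dimension exactly $\ell=\min\{\lfloor D\rfloor+1,d\}$. Build an orthonormal basis $v_1,\dots,v_\ell$ of $W_T$ by adding vectors as the subspaces grow.

Let $\tau_i\le T$ be the stopping time at which $v_i$ is added. Then $v_1,\dots,v_i$ are determined by $H_{\tau_i}$. Moreover, $v_i\perp W_t$ for $t<\tau_i$, and $v_i\in W_t$ for $t\ge\tau_i$.

Put $X_i=v_i^\top x$, so that $(u^\top x)^2\le\sum_iX_i^2$. Under $\mathbb P_\nu$, the conditional density of $x$ given $H_{\tau_i}$ is

$$f(x)\propto\exp\left(-\frac{\|x\|^2}2-\frac1{2\sigma^2}\sum_{t<\tau_i}\big(y_t-\nu_t(x,H_t)\big)^2\right). \tag{11}$$

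(a) Let $g_t\in W_t^\perp$ be the gradient of $\nu_t$ along $W_t^\perp$, with the history held fixed. It exists almost everywhere by Rademacher's theorem, and $\|g_t\|\le\beta_t$. Set

$$S=\sigma^{-2}\sum_{t<T}w_tg_t .$$

The noise $w_t$ is centered and independent of $(x,H_t)$, so the terms are orthogonal in $L^2$. Thus $\mathbb E_\nu\|S\|^2\le\sigma^{-2}\sum_t\beta_t^2$.

The density (11) is locally Lipschitz along $v_i$ and has Gaussian tails. Since $v_i^\top g_t=0$ for $t\ge\tau_i$,

$$\partial_{v_i}\log f(x)=-X_i+\sigma^{-2}\sum_{t<\tau_i}w_t\,v_i^\top g_t=-X_i+v_i^\top S .$$

Integration by parts gives $\int X_i\,\partial_{v_i}f=-1$. Therefore

$$\mathbb E_\nu X_i^2=1+\mathbb E_\nu[X_i\,v_i^\top S]\le1+\tfrac12\mathbb E_\nu X_i^2+\tfrac12\mathbb E_\nu(v_i^\top S)^2 .$$

Rearrange, sum over $i$, and use $\sum_i(v_i^\top S)^2\le\|S\|^2$.

(b) Now the sum in (11) depends on $x$ only through $X_1,\dots,X_{i-1}$. Given $H_{\tau_i}$ and these coordinates, $X_i$ is standard normal. Hence $X_1,\dots,X_\ell$ are independent standard normals under $\mathbb P_\nu$.

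Let $Z=\frac14\sum_iX_i^2$, so that $\mathbb E_\nu e^Z=2^{\ell/2}$. The Donsker–Varadhan inequality states that

$$\mathbb E_\mu Z\le\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu)+\log\mathbb E_\nu e^Z .$$

Substituting (7), which holds for any two rating models, and using $\log2<1$ proves the claim. ∎
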